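\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Bias robustness of the deepest scatter matrix\\ with unknown location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halfspace depth provides a median for scatter matrices. Its maximum bias curve and its breakdown point $1/3$ were recently obtained for the normal model with known location. We remove both restrictions. For the jointly deepest location and scatter we find the exact location, explosion and implosion bias curves, in every dimension $p\ge2$ and at every elliptical model with a continuous, positive, unimodal marginal density. The breakdown point is $1/3$, and estimating the location leaves the implosion bias unchanged. In a class containing the normal and all Student models, the same curves hold for every rule that selects among the deepest fits. We also treat the deepest matrix centered at Tukey's median. At normal and Student models its maximum bias is determined up to $O(\eps^4)$, and at the Cauchy model exactly. For $p\ge3$ its breakdown point is strictly smaller than $1/3$ at all these models except the Cauchy.
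\end{abstract}

\section{Introduction}

Since \cite{Huber1964}, the largest asymptotic deviation of an estimator over an $\eps$-contamination neighborhood has been a basic measure of robustness. As a function of $\eps$ it contains two more familiar measures: its slope at zero is the contamination sensitivity, and it becomes infinite at the breakdown point.

Several results of this kind are available for dispersion and for depth estimators: \cite{MZ1993} treated the maximum bias of univariate scale estimators; \cite{HS1993} gave lower bounds in general parametric families; \cite{MY1995} examined the Stahel--Donoho estimator; \cite{A1998} showed that Tyler's estimator has the smallest maximum bias among M-estimators of scatter when the location is known; \cite{DG1992} and \cite{CT2002} found the breakdown point and the maximum bias of the median of \cite{Tukey1975}; \cite{ZJS2020} studied that median under total variation corruption.

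Halfspace depth for scatter matrices is due to \cite{Zhang2002}, \cite{CGR2018} and \cite{PVB2018}. \cite{CGR2018} proved that the deepest matrix attains the minimax rate under contamination. \cite{BN2025} obtained concentration inequalities for the version centered at Tukey's median, with extensions to $\alpha$-symmetric laws. These bounds give the order of the bias, but not its value.

The work closest to ours is \cite{AR2025}. At the normal model with known location they showed that the deepest matrix has breakdown point $1/3$ and maximum bias
\begin{equation}\label{AR}
\max\left\{\frac1q\,\Phi^{-1}\Big(\frac{3-\eps}{4(1-\eps)}\Big),\
q\Big/\Phi^{-1}\Big(\frac{3-5\eps}{4(1-\eps)}\Big)\right\},\qquad q=\Phi^{-1}(3/4).
\end{equation}
The two entries measure explosion and implosion. For unknown location they describe two estimators, one maximizing a joint depth and one using a preliminary center. They regard the bias calculation in that case as intractable and turn to simulation. We compute the maximum bias of the joint estimator exactly, for general elliptical models. We also show that the two approaches are not equivalent: the breakdown point $1/3$ survives joint maximization, but not preliminary centering at Tukey's median.

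Section 2 recalls the depths and the estimators, and Section 3 defines their maximum bias. Section 4 contains the main results, Theorems \ref{thm:joint} and \ref{thm:select}. Section 5 deals with centering at Tukey's median. Section 6 gives a finite sample bound, and Section 7 evaluates the curves at the normal model. All proofs are in the Appendix.

\section{Depth for location and scatter: a review}

Let $p\ge2$. The central model is $X=\mu_0+\Sigma_0^{1/2}Z$, where $\mu_0\in\mathbb R^p$ and the positive definite matrix $\Sigma_0$ are unknown, and $Z$ has a spherically symmetric law $P_0$. For a finite measure $P$, a vector $\mu$ and a positive definite $\Gamma$, put
\begin{align*}
D_T(\mu,P)&=\inf_{\|u\|=1}P\big(u^t(X-\mu)\ge0\big),\\
D_S(\Gamma,\mu,P)&=\inf_{\|u\|=1}\min\Big\{P\big(|u^t(X-\mu)|^2\le u^t\Gamma u\big),\,
P\big(|u^t(X-\mu)|^2\ge u^t\Gamma u\big)\Big\}.
\end{align*}
We call the first set in $D_S$ the \emph{slab} in direction $u$, and the two terms the \emph{inner} and \emph{outer} masses. Points on the boundary of the slab count in both.

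The \emph{joint estimator} \citep[Section 6]{AR2025} is the set $M_J(P)$ of pairs maximizing
\[
D_J(\mu,\Gamma,P)=\min\{D_T(\mu,P),D_S(\Gamma,\mu,P)\}.
\]
The \emph{two-step estimator} \citep{PVB2018,BN2025} is the set $M_2(P)$ of pairs in which $\mu$ maximizes $D_T(\cdot,P)$ and $\Gamma$ maximizes $D_S(\cdot,\mu,P)$. Both are affine equivariant. The three depths are upper semicontinuous in $(\mu,\Gamma)$. Each set $\{\Gamma:D_S(\Gamma,\mu,P)\ge\alpha\}$ is convex, because it is defined by confining every $u^t\Gamma u$ to an interval.

\section{Maximum bias in the location and scatter model}

By equivariance we take $\mu_0=0$ and $\Sigma_0=I$. Let $F$ be the distribution function of one coordinate of $Z$, and let $q=F^{-1}(3/4)$. Under assumption A1 below, both estimators equal $(0,q^2I)$ at $P_0$. Let $\mathcal P_\eps$ be the set of laws $(1-\eps)P_0+\eps Q$ with $Q$ arbitrary, and let $\lambda_1$ and $\lambda_p$ denote the largest and smallest eigenvalues. For $M=M_J$ or $M_2$, the location, explosion and implosion biases are
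\[
B_L(M,\eps)=\sup\|\mu\|,\qquad
B_E(M,\eps)=\sup\frac{\sqrt{\lambda_1(\Gamma)}}{q},\qquad
B_I(M,\eps)=\sup\frac{q}{\sqrt{\lambda_p(\Gamma)}}.
\]
The suprema are over $P\in\mathcal P_\eps$ and $(\mu,\Gamma)\in M(P)$. We use square roots, and the worst maximizer, because these are the conventions behind \eqref{AR}. The maximum scatter bias is $B=\max\{B_E,B_I\}$; it is taken to be infinite if $M(P)$ is empty for some $P\in\mathcal P_\eps$. The breakdown point is $\eps^*(M)=\inf\{\eps:B(M,\eps)=\infty\}$.

Multiplying a measure by a constant does not change the estimators. We therefore replace $(1-\eps)P_0+\eps Q$ by
\[
P_0+\nu,\qquad \nu(\mathbb R^p)=\eta:=\frac{\eps}{1-\eps}.
\]
The range $\eps<1/3$ corresponds to $\eta<1/2$.

\section{Maximum bias for the jointly deepest location and scatter}

The following assumption is in force in the rest of the paper.

\medskip
A1. $F$ has a continuous positive density $f$ which is nonincreasing on $[0,\infty)$.
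\medskip

The derivation has three steps. First, a fit that is deep under contamination is fairly deep under $P_0$, which bounds its center and its eigenvalues. This is the argument of \cite{DG1992} and \cite{CT2002}, applied to scatter by \cite{AR2025}. The explosion bound so obtained combines the worst center with the widest admissible slab, so it is not evident that it is attained. The second step constructs a contamination, spread along a ray, which produces both at once. Finally, we show that three atoms can force \emph{all} the deepest fits to be nearly extreme.

\begin{notation}
For $s\ge0$ let
\[
G(x,s)=F(s+x)+F(s-x)-1
\]
be the $F$-mass of $[x-s,x+s]$. The slab in direction $u$ has $P_0$-mass $G(u^t\mu,\sqrt{u^t\Gamma u})$. By A1, $G$ is Lipschitz, even in $x$, nonincreasing in $|x|$ and strictly increasing in $s$. For $0<\alpha<1$ define $s_\alpha(x)$ by $G(x,s_\alpha(x))=\alpha$. For $0<\eta<1/2$ put
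\begin{equation}\label{defs}
b=F^{-1}(1/2+\eta),\qquad s_-=s_{1/2-\eta}(0),\qquad s_+=s_{1/2+\eta}(b).
\end{equation}
Let $e_1,\dots,e_p$ be the canonical basis. For the pair $(te_1,\diag(\lambda,\gamma,\dots,\gamma))$ and a direction with $|u_1|=c$, the half-width and the $P_0$-mass of the slab are
\begin{equation}\label{profile}
\sigma(c)=\sqrt{\lambda c^2+\gamma(1-c^2)},\qquad h(c)=G(tc,\sigma(c)),\qquad 0\le c\le1.
\end{equation}
We call $h$ the \emph{profile} of $(t,\lambda,\gamma)$.
\end{notation}

\begin{lemma}\label{lem:upper}
Let $\nu$ have mass $\eta$, and let $\eta<\alpha\le1/2$.
\begin{enumerate}
\item[(i)] If $D_T(\mu,P_0+\nu)\ge\alpha$, then $\|\mu\|\le F^{-1}(1-\alpha+\eta)$.
\item[(ii)] If $\|\mu\|\le t$ and $D_S(\Gamma,\mu,P_0+\nu)\ge\alpha$, then all eigenvalues of $\Gamma$ lie in $[s_{\alpha-\eta}(0)^2,\,s_{1-\alpha+\eta}(t)^2]$.
\end{enumerate}
\end{lemma}

The next lemma locates Tukey's median under the contaminations that we use.

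\begin{lemma}\label{lem:tukey}
\begin{enumerate}
\item[(i)] Let $\nu$ be carried by a closed convex set $K$ contained in a proper linear subspace. Then $D_T(\mu,P_0+\nu)\le1/2$ for all $\mu\notin K$.
\item[(ii)] Let $t>0$ and $\kappa\ge0$, and let $\nu$ have mass $F(t)-1/2$ and be carried by $\{re_1:r\ge t\}$. Then $D_T(\cdot,P_0+\nu+\kappa\delta_{te_1})$ equals $1/2+\kappa$ at $te_1$, equals $1/2$ at $0$, and is at most $1/2$ at all other points.
\end{enumerate}
\end{lemma}

A profile need not be monotone. It is enough that it never drops by more than $\eta$.

\begin{lemma}\label{lem:ray}
Let $0<\eta<1/2$, $t\in\{0,b\}$, $\lambda\ge b^2$ and $\gamma>0$. Suppose that the profile satisfies
\begin{equation}\label{cond}
\begin{gathered}
h(0)\le1/2,\qquad h(1)=1/2+\eta,\qquad |h-1/2|\le\eta,\\
h(c')\ge h(c)-\eta\quad\text{whenever } c\le c'.
\end{gathered}
\end{equation}
Then $(te_1,\diag(\lambda,\gamma,\dots,\gamma))\in M_J(P)$ for some $P\in\mathcal P_\eps$.
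\end{lemma}

\begin{lemma}\label{lem:extreme}
Let $0<\eta<1/2$.
\begin{enumerate}
\item[(i)] $s_+>2b$ and $s_+^2-s_-^2>3b^2$.
\item[(ii)] Lemma \ref{lem:ray} applies with $t=0$, $\lambda=s_{1/2+\eta}(0)^2$ and $\gamma=s_-^2$.
\item[(iii)] Lemma \ref{lem:ray} applies with $t=b$, $\lambda=s_+^2$ and some $\gamma\in(0,\lambda)$.
\end{enumerate}
\end{lemma}

These lemmas give the bias curves.

\begin{theorem}\label{thm:joint}
Let $p\ge2$ and $0<\eps<1/3$. The joint estimator exists on all of $\mathcal P_\eps$, and
\begin{gather*}
B_L(M_J,\eps)=b=F^{-1}\Big(\frac{1+\eps}{2(1-\eps)}\Big),\qquad
B_I(M_J,\eps)=q\Big/F^{-1}\Big(\frac{3-5\eps}{4(1-\eps)}\Big),\\
B_E(M_J,\eps)=\frac{s_+}{q},\qquad\text{where}\quad F(s_++b)+F(s_+-b)=\frac{3-\eps}{2(1-\eps)}.
\end{gather*}
All three suprema are attained. The breakdown point is $1/3$, and the contamination sensitivity $\partial B(M_J,\eps)/\partial\eps|_{\eps=0}$ is $1/(2qf(q))$.
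\end{theorem}

\begin{remark}
For $F=\Phi$, the implosion bias is the second entry of \eqref{AR}, and $b$ is the maximum bias of Tukey's median \citep{CT2002}. Replacing $b$ by $0$ in the equation for $s_+$ gives the first entry of \eqref{AR}. Thus the unknown location affects only the explosion bias. An equation of the same form is familiar from the explosion bias of the univariate median absolute deviation; see \cite{MZ1993}.
\end{remark}

The lower bounds in \eqref{AR} and in Theorem \ref{thm:joint} use contaminations at which the true parameter is itself one of the deepest fits. One might hope to reduce the bias by breaking ties well, for instance by taking a barycenter. This is impossible under the following condition.

\medskip
A2. $z^3f(z)$ is nondecreasing on $(0,2q)$.

\begin{lemma}\label{lem:mono}
A2 holds for the normal model and for the multivariate Student model with any number $k>0$ of degrees of freedom. Under A2, if $t>0$, $0<\gamma\le q^2$ and $\lambda-\gamma\ge3t^2$, then the profile of $(t,\lambda,\gamma)$ is strictly increasing.
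\end{lemma}

\begin{lemma}\label{lem:three}
Assume A2, and let $0<\eps<1/3$, $t_0<b$, $\lambda<s_+^2$ and $\gamma>s_-^2$. There is a $P\in\mathcal P_\eps$, with a contamination carried by three points, such that every $(\mu,\Gamma)\in M_J(P)\cup M_2(P)$ satisfies
\[
\|\mu\|\ge t_0,\qquad\lambda_1(\Gamma)\ge\lambda,\qquad\lambda_p(\Gamma)\le\gamma.
\]
\end{lemma}

\begin{theorem}\label{thm:select}
Assume A2. Every functional that selects one element of $M_J(P)$ has exactly the bias curves, breakdown point and contamination sensitivity of Theorem \ref{thm:joint}. For $0<\eps<1/3$, the supremum over $\mathcal P_\eps$ of its condition number $\lambda_1/\lambda_p$ is $s_+^2/s_-^2$.
\end{theorem}

\section{Maximum bias for the deepest matrix centered at Tukey's median}

In this section we assume A2 as well. The joint estimator always competes with the true parameter, whose depth is at least $1/2$. The two-step estimator must use a center that has already been displaced, and about such a center there may be no matrix of depth $1/2$. We measure this loss by
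\[
d(t)=\sup_{\lambda,\gamma>0}\ \min_{0\le c\le1}\min\{h(c),1-h(c)\},
\]
where $h$ is the profile of $(t,\lambda,\gamma)$. The function $d$ depends on $F$ but not on $p$.

\begin{lemma}\label{lem:d}
The supremum defining $d$ is attained, and $d$ is continuous and nonincreasing with $d(0)=1/2$. At the Cauchy model $d\equiv1/2$. At the normal model and the Student models with $k\ne1$, we have $d(t)<1/2$ for every $t>0$, and $1/2-d(t)=O(t^4)$ as $t\to0$.
\end{lemma}

\begin{theorem}\label{thm:two}
Let $p\ge2$ and $0<\eps<1/3$, and suppose $\eta<d(b)$. The two-step estimator exists on all of $\mathcal P_\eps$, and
\[
\frac{s_+}{q}\le B_E(M_2,\eps)\le\frac{s_{1-d(b)+\eta}(b)}{q},\qquad
\frac{q}{s_-}\le B_I(M_2,\eps)\le\frac{q}{s_{d(b)-\eta}(0)}.
\]
The same bounds hold for every selection from $M_2$. At normal and Student models the upper and lower bounds differ by $O(\eps^4)$, uniformly in $p$, so the contamination sensitivity is $1/(2qf(q))$. At the Cauchy model they coincide for all $\eps<1/3$.
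\end{theorem}

The loss of depth does occur, and two atoms are enough to produce it.

\begin{lemma}\label{lem:two}
Let $p\ge3$, $t>0$, $F(t)-1/2<\eta/2$ and $d(t)<\eta<1/2$. Put $m=te_1$, $y=Re_p$ and
\[
P_R=P_0+\frac\eta2\,(\delta_{m+y}+\delta_{m-y}),\qquad R>0.
\]
\begin{enumerate}
\item[(i)] The unique Tukey median of $P_R$ is $m$.
\item[(ii)] $\sup_\Gamma D_S(\Gamma,m,P_R)<\eta$ for all large $R$.
\item[(iii)] For every $\Gamma$ and $0<\theta\le1$,
\[
D_S\big(\theta\Gamma+(1-\theta)yy^t,m,P_R\big)\ge\min\{D_S(\Gamma,m,P_R),\eta\}.
\]
\end{enumerate}
\end{lemma}

For $j=1,2$ define
\[
\eta_j=\sup\big\{\eta\in(0,1/2):\ \eta<d\big(F^{-1}(1/2+\eta/j)\big)\big\},\qquad
\eps_j=\frac{\eta_j}{1+\eta_j}.
\]

\begin{theorem}\label{thm:break}
We have $\eps^*(M_2)\ge\eps_1$ for $p\ge2$, and $\eps^*(M_2)\le\eps_2$ for $p\ge3$. At the Cauchy model $\eps^*(M_2)=1/3$. At the normal model and at every other Student model, $\eps^*(M_2)<1/3$ for all $p\ge3$.
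\end{theorem}

\begin{remark}
Taking the barycenter of the deepest matrices, as in \cite{BN2025}, does not prevent this breakdown. In Lemma \ref{lem:two}, for large $R$, the set of deepest matrices is either empty or convex with $yy^t$ in its closure. On a bounded convex set of dimension $N$, a nonnegative affine function is at least $1/(N+1)$ of its supremum at the barycenter. Hence the barycenter, if it exists, has trace at least $R^2/(1+p(p+1)/2)$, which is unbounded in $R$.
\end{remark}

\section{Maximum bias and concentration inequalities}

\cite{AR2025} observed that the error bound of \cite{CGR2018} can be written with a constant multiple of the maximum bias in place of $\eps$. The uniform convergence argument of the latter paper, combined with Lemma \ref{lem:upper}, gives a bound for unknown location. Its limit as $p/n\to0$ is exactly the bias in Theorem \ref{thm:joint}.

\begin{corollary}\label{cor:n}
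Let $\eps<1/3$ and $0<\delta<1$. Let $P_n$ be the empirical law of $n$ independent observations from an $\eps$-contamination of the model with parameters $(\mu_0,\Sigma_0)$. There is an absolute constant $C$ such that the following holds. If
\[
\bar\eta=\frac{\eps}{1-\eps}+C\sqrt{\frac{p+\log(1/\delta)}{n}}<\frac12,
\]
and $\bar b,\bar s_-,\bar s_+$ are the quantities \eqref{defs} at $\bar\eta$, then with probability at least $1-\delta$ every $(\hat\mu,\hat\Gamma)\in M_J(P_n)$ satisfies
\[
\|\Sigma_0^{-1/2}(\hat\mu-\mu_0)\|\le\bar b,\qquad
\bar s_-^2\,\Sigma_0\preceq\hat\Gamma\preceq\bar s_+^2\,\Sigma_0 .
\]
\end{corollary}

\section{Numerical illustration}

Table \ref{tab} gives approximate values of the formulas at the normal model; none of them is used in the proofs. Up to $\eps=0.2$, Theorem \ref{thm:two} determines the bias of the two-step estimator to within one percent. The bounds of Theorem \ref{thm:break} are $\eps_1\approx0.321$ and $\eps_2\approx0.3325$. With known location, implosion always dominates explosion \citep[Remark 2]{AR2025}. For the joint estimator this is no longer so: at $\eps=0.1$ we find $B_E\approx1.329$ and $B_I\approx1.326$.

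\begin{table}[ht]
\centering
\begin{tabular}{lrrrrr}
\hline
$\eps$ & 0.05 & 0.10 & 0.20 & 0.25 & 0.30\\ \hline
$B_E$, known location & 1.13 & 1.28 & 1.71 & 2.05 & 2.67\\
$B_E$, joint & 1.14 & 1.33 & 2.09 & 2.88 & 4.34\\
$B_E$, two-step (upper bound) & 1.14 & 1.33 & 2.10 & 2.92 & 4.57\\
$B_I$, known location and joint & 1.14 & 1.33 & 2.12 & 3.21 & 7.52\\
$B_I$, two-step (upper bound) & 1.14 & 1.33 & 2.13 & 3.34 & 10.1\\ \hline
\end{tabular}
\caption{Maximum biases at the normal model, for any $p\ge2$. The joint values are also lower bounds for the two-step estimator.}\label{tab}
\end{table}

\section{Concluding remarks}

The maximum bias of the deepest scatter matrix can be computed without assuming normality or a known center. When location and scatter are maximized together, the curves depend on the model only through its marginal law, and the breakdown point is $1/3$. Centering first at Tukey's median gives almost the same bias for small contamination, but at the normal model with $p\ge3$ it breaks down earlier. For that estimator we have found the exact curve and breakdown point only at the Cauchy model. Closing the gaps in Theorems \ref{thm:two} and \ref{thm:break} at other models remains open.

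\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proofs in Section 4}

Since $f$ is nonincreasing on $[0,\infty)$ and $F(b)-F(0)=\eta$,
\begin{equation}\label{mass}
F(z')-F(z)\le j\eta\qquad\text{if } 0\le z\le z'\le z+jb,\quad j=1,2.
\end{equation}

\noindent\textbf{Proof of Lemma \ref{lem:upper}.}
For $\mu\ne0$, the direction $\mu/\|\mu\|$ gives $\alpha\le F(-\|\mu\|)+\eta$, which is (i). For (ii), fix a unit vector $u$ and put $s=\sqrt{u^t\Gamma u}$. The inner and outer masses give
\[
\alpha-\eta\le G(u^t\mu,s)\le1-\alpha+\eta .
\]
As $G(t,s)\le G(u^t\mu,s)\le G(0,s)$, we get $s_{\alpha-\eta}(0)\le s\le s_{1-\alpha+\eta}(t)$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:tukey}.}
(i) Let $\Pi$ be the subspace. If $\mu\notin\Pi$, let $u$ be the component of $\mu$ orthogonal to $\Pi$. The halfspace $\{u^t(x-\mu)\ge0\}$ misses $\Pi$ and has $P_0$-mass below $1/2$. If $\mu\in\Pi\setminus K$, choose $v$ with $v^t(x-\mu)<0$ on $K$, and a unit vector $w$ orthogonal to $\Pi$. For $u=w+\theta v$ with $\theta>0$ the halfspace misses $K$, and its $P_0$-mass tends to $1/2$ as $\theta\to0$.

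(ii) Consider $\{u^t(x-te_1)\ge0\}$, which always contains the atom $\kappa\delta_{te_1}$. If $u_1<0$, its $P_0$-mass is at least $1/2$. If $u_1\ge0$, it contains the whole ray and has $P_0$-mass at least $F(-t)$, with equality for $u=e_1$. So the depth of $te_1$ is $1/2+\kappa$. At $re_1$ with $r>t$, the direction $e_1$ gives mass at most $F(-r)+F(t)-1/2<1/2$. Points off the ray are covered by (i), and $0$ has depth $1/2$ already under $P_0$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:ray}.}
Put
\[
H(c)=\max_{0\le z\le c}\,(h(z)-1/2)_+ .
\]
By \eqref{cond}, $H$ is continuous and nondecreasing, with $H(0)=0$ and $H(1)=\eta$. Let $\nu$ be the image of the measure $dH$ on $(0,1]$ under
\[
z\longmapsto\big(t+\sigma(z)/z\big)e_1 .
\]
The function $\sigma(z)/z=\sqrt{\lambda+\gamma(z^{-2}-1)}$ is strictly decreasing and at least $\sqrt\lambda\ge b$. So $\nu$ has mass $\eta$ and is carried by $\{re_1:r\ge b\}$. By Lemma \ref{lem:tukey}(ii), the maximal Tukey depth under $P_0+\nu$ is $1/2$, and it is attained at $te_1$. In particular no pair has joint depth above $1/2$.

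Take a direction with $|u_1|=c$. The point with parameter $z$ is strictly outside the slab if $z<c$ and strictly inside if $z>c$. The outer and inner masses are therefore
\[
1-h(c)+H(c)\qquad\text{and}\qquad h(c)+\eta-H(c).
\]
The first is at least $1/2$ by the definition of $H$. If $H(c)=0$, the second is at least $1/2$ because $h\ge1/2-\eta$. Otherwise $H(c)=h(z)-1/2$ for some $z\le c$, and it is at least $1/2$ because $h(c)\ge h(z)-\eta$. Hence the given pair has joint depth $1/2$, which is maximal. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:extreme}.}
(i) We have $G(b,2b)=F(3b)+F(b)-1<1/2+\eta$, so $s_+>2b$. By \eqref{mass},
\[
2F(s_+-b)\ge F(s_+-b)+F(s_++b)-2\eta=3/2-\eta=2F(s_-).
\]
Thus $s_-\le s_+-b$, and $s_+^2-s_-^2\ge2bs_+-b^2>3b^2$.

(ii) Here $h$ increases from $1/2-\eta$ to $1/2+\eta$, and $\sqrt\lambda=F^{-1}(3/4+\eta/2)>b$.

(iii) For every $\gamma$ we have $h(1)=1/2+\eta$, and $\lambda>b^2$ by (i). The minimum of $h$ is continuous in $\gamma\in(0,\lambda]$. It tends to $0$ as $\gamma\to0$, and it equals $1/2+\eta$ at $\gamma=\lambda$. Choose $\gamma\in(0,\lambda)$ so that $\min h=1/2-\eta$.

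Write $h=F(A_+)+F(A_-)-1$, where $A_\pm(c)=\sigma(c)\pm bc$. The function $\sigma$ is increasing and convex with $\sigma'(0)=0$. Also $\sigma(c)\ge s_+c\ge2bc$, so $A_-\ge0$. For $c\le c'$ we have $A_+(c')\ge A_+(c)$ and $A_-(c')\ge A_-(c)-b$. Hence $h(c')\ge h(c)-\eta$ by \eqref{mass}. Taking $c=0$ and $c'$ a minimizer of $h$ gives $h(0)\le1/2$.

It remains to show that $h\le1/2+\eta$. Let $c_0=\max\{c\in[0,1]:\sigma'(c)\le b\}$. On $[c_0,1]$ both $A_+$ and $A_-$ are nondecreasing, and so is $h$. Therefore $h\le h(1)$ there, and the minimum of $h$ is attained in $[0,c_0]$. On $[0,c_0]$, $A_-$ is nonincreasing and $A_+$ increases by at most $2b$. By \eqref{mass}, $h$ rises by at most $2\eta$ between any two points of that interval, and we have seen that it drops by at most $\eta$. Thus $h\le\min h+2\eta=1/2+\eta$ on $[0,c_0]$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:joint}.}
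For every $\nu$ we have $D_J(0,q^2I,P_0+\nu)\ge1/2$. By Lemma \ref{lem:upper}, each pair of joint depth at least $1/2$ satisfies
\[
\|\mu\|\le b,\qquad s_-^2I\preceq\Gamma\preceq s_+^2I .
\]
This set is compact, so a maximizer exists by upper semicontinuity, and the three upper bounds follow. By Lemmas \ref{lem:ray} and \ref{lem:extreme}(ii), the value $\lambda_p=s_-^2$ is attained. By Lemmas \ref{lem:ray} and \ref{lem:extreme}(iii), the values $\|\mu\|=b$ and $\lambda_1=s_+^2$ are attained. Substituting $\eta=\eps/(1-\eps)$ gives the stated formulas.

The three curves are finite for $\eps<1/3$ and diverge as $\eps\uparrow1/3$. Since the neighborhoods increase with $\eps$, the breakdown point is $1/3$. Finally, $\partial_xG(0,q)=0$ and $\partial_sG(0,q)=2f(q)$. Implicit differentiation gives $s_\pm=q\pm\eps/(2f(q))+o(\eps)$, and hence the sensitivity. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:mono}.}
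For a differentiable $f$, A2 says that $-zf'(z)/f(z)\le3$ on $(0,2q)$. This ratio is $z^2$ for the normal law and $(k+1)z^2/(k+z^2)$ for Student's law. If $k\le2$, it is below $3$ for all $z$. In the other cases it is at most $\max\{1,z^2\}$, and $q$ is at most the upper quartile $\sqrt{2/3}$ of Student's law with two degrees of freedom. Then $z^2<8/3$ on $(0,2q)$, and A2 holds.

For the second claim fix $c>0$, and put $A_\pm=\sigma(c)\pm tc$ and $\sigma'=\sigma'(c)$. Then
\[
h'(c)=f(A_+)(\sigma'+t)+f(A_-)(\sigma'-t),
\]
which is positive if $\sigma'\ge t$. Suppose $\sigma'<t$. By convexity of $\sigma$, $A_-\le\sigma(0)\le q$. With $y=tc/\sigma(c)$ we have $\sigma'=(\lambda-\gamma)c/\sigma(c)\ge3ty$, so $0<y<1/3$. It follows that $A_->0$ and $A_+/A_-=(1+y)/(1-y)<2$, and thus $A_+<2q$. By A2 and the inequality $3\operatorname{artanh}y<\operatorname{artanh}3y$,
\[
\frac{f(A_-)}{f(A_+)}\le\Big(\frac{1+y}{1-y}\Big)^3<\frac{1+3y}{1-3y}\le\frac{t+\sigma'}{t-\sigma'} .
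\]
So $h'(c)>0$ in this case too. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:three}.}
We may move $\lambda$ closer to $s_+^2$ and $\gamma$ closer to $s_-^2$. By Lemma \ref{lem:extreme}(i) we may thus assume that
\[
\lambda-\gamma>3b^2,\qquad
1/2-\eta<G(0,\sqrt\gamma)<1/2<G(b,\sqrt\lambda)<1/2+\eta .
\]
In particular $\gamma<q^2$. For small $\kappa>0$ put
\[
\eta'=\eta-\kappa,\qquad t=F^{-1}(1/2+\eta'),\qquad \alpha=1/2+3\kappa/4 .
\]
The profile $h$ of $(t,\lambda,\gamma)$ is strictly increasing by Lemma \ref{lem:mono}, and $h(1)>1/2$. Take $\kappa$ so small that
\[
t\ge t_0,\quad \eta'\ge2\kappa,\quad h(0)<1-\alpha,\quad h(0)+\eta\ge\alpha,\quad 1-h(1)+\eta'\ge\alpha .
\]
Define $0<c_2<c_1<1$ by $h(c_1)=\alpha-\kappa$ and $h(c_2)=1-\alpha$. Put $r_i=\sigma(c_i)/c_i$, so that $r_1<r_2$. Let $m=te_1$ and
\[
\nu=\kappa\,\delta_m+\frac{\eta'}2\big(\delta_{m+r_1e_1}+\delta_{m+r_2e_1}\big).
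\]

We first check that $\diag(\lambda,\gamma,\dots,\gamma)$ has scatter depth at least $\alpha$ about $m$. In a direction with $|u_1|=c$, the atom $m+r_ie_1$ counts in the inner mass if $c\le c_i$ and in the outer mass if $c\ge c_i$. This gives the following lower bounds.
\[
\begin{array}{lll}
 & \text{inner mass} & \text{outer mass}\\[2pt]
c\ge c_1 & h(c_1)+\kappa & 1-h(1)+\eta'\\
c_2\le c\le c_1\quad & h(c_2)+\kappa+\eta'/2\quad & 1-h(c_1)+\eta'/2\\
c\le c_2 & h(0)+\eta & 1-h(c_2)
\end{array}
\]
All six entries are at least $\alpha$. By Lemma \ref{lem:tukey}(ii), the Tukey depth is $1/2+\kappa>\alpha$ at $m$ and at most $1/2$ elsewhere. Hence every $(\mu,\Gamma)$ in $M_J(P_0+\nu)$ or $M_2(P_0+\nu)$ has $\mu=m$ and $D_S(\Gamma,m,P_0+\nu)\ge\alpha$.

Take such a $\Gamma$. Suppose that $u^t\Gamma u<\sigma(c_1)^2$ for a unit vector with $u_1=c_1$. Then $m+r_1e_1$ and $m+r_2e_1$ are strictly outside the slab, so the inner mass is less than $h(c_1)+\kappa=\alpha$, a contradiction. Suppose next that $u^t\Gamma u>\sigma(c_2)^2$ for a unit vector with $u_1=c_2$. Then all atoms are strictly inside, so the outer mass is less than $1-h(c_2)=\alpha$, again a contradiction. Averaging over $u=c_ie_1\pm\sqrt{1-c_i^2}\,e_2$, we find that the affine function
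\[
x\longmapsto(\Gamma_{11}-\lambda)x+(\Gamma_{22}-\gamma)(1-x)
\]
is nonnegative at $c_1^2$ and nonpositive at $c_2^2<c_1^2$. It is therefore nonnegative at $1$ and nonpositive at $0$. Thus $\lambda_1(\Gamma)\ge\Gamma_{11}\ge\lambda$ and $\lambda_p(\Gamma)\le\Gamma_{22}\le\gamma$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:select}.}
The upper bounds of Theorem \ref{thm:joint} hold for every deepest pair. Lemma \ref{lem:three} shows that every selection comes arbitrarily close to all three at a single $P$. This gives the three curves and the condition number. The breakdown point and the sensitivity follow from the curves. \hfill$\square$

\subsection{Proofs in Section 5}

\noindent\textbf{Proof of Lemma \ref{lem:d}.}
Clearly $0<d(t)\le1/2=d(0)$. Keeping $h(0)$ and $h(1)$ away from $0$ and $1$ confines $(\lambda,\gamma)$ to a compact subset of $(0,\infty)^2$, so the supremum is attained. Continuity holds because $G$ is Lipschitz. If $t'<t$, the profile of $(t',\sigma(t'/t)^2,\gamma)$ is $c\mapsto h(ct'/t)$, whence $d(t')\ge d(t)$.

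Write $s(x)=s_{1/2}(x)$. Since the supremum is attained, $d(t)=1/2$ if and only if $s(x)^2$ is an affine function of $x^2$ on $[0,t]$. At the Cauchy model, the equation $\arctan(s+x)+\arctan(s-x)=\pi/2$ gives $s^2=1+x^2$. So $d\equiv1/2$.

At normal and Student models, $s$ is even and real analytic on $\mathbb R$ by the implicit function theorem. Thus $s(x)^2=q^2+\beta x^2+O(x^4)$ for some $\beta$. The choice $\gamma=q^2$, $\lambda=q^2+\beta t^2$ gives $1/2-d(t)=O(t^4)$.

Suppose that $d(t)=1/2$ for some $t>0$. By analyticity, $s(x)^2=q^2+\beta x^2$ for all $x$. The equation defining $s$ reads
\[
F(s-x)-1/2=1-F(s+x).
\]
As $x\to\infty$ it gives $s-x\to0$, and hence $\beta=1$. With $z=s+x$ we then have $s-x=q^2/z$, so $z(1-F(z))\to q^2f(0)\in(0,\infty)$. Among the models considered, this happens only for $k=1$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:two}.}
The point $0$ has Tukey depth at least $1/2$ under $P_0+\nu$. By Lemma \ref{lem:upper}(i) and upper semicontinuity, Tukey medians exist and have norm at most $b$. Let $\mu$ be one of them, and rotate so that $\mu=te_1$ with $0\le t\le b$. If $(\lambda,\gamma)$ attains $d(t)$, then $\diag(\lambda,\gamma,\dots,\gamma)$ has scatter depth at least $d(t)\ge d(b)$ about $\mu$. Lemma \ref{lem:upper}(ii) with $\alpha=d(b)$ now gives the existence of a deepest matrix and the upper bounds. The lower bounds follow from Lemma \ref{lem:three}. The remaining claims follow from Lemma \ref{lem:d}, because $b=O(\eps)$ and $s_\alpha(x)$ is continuously differentiable near $(\alpha,x)=(1/2,0)$. \hfill$\square$

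\medskip
\noindent\textbf{Proof of Lemma \ref{lem:two}.}
(i) A closed halfspace with $m$ on its boundary contains at least one atom. Hence $D_T(m,P_R)\ge F(-t)+\eta/2>1/2$. The segment joining the atoms lies in the span of $e_1$ and $e_p$, which is a proper subspace since $p\ge3$. By Lemma \ref{lem:tukey}(i), points off the segment have depth at most $1/2$. If $\mu\ne m$ is on the segment, the halfspace $\{\mu^t(x-\mu)\ge0\}$ misses one atom and has $P_0$-mass $F(-\|\mu\|)<F(-t)$. So $\mu$ is less deep than $m$.

(ii) Fix $\alpha$ with $d(t)<\alpha<\eta$. Suppose that for arbitrarily large $R$ some $\Gamma$ has depth at least $\alpha$. Sign changes of the coordinates $2,\dots,p$ preserve $m$ and $P_R$. Averaging over them and using the convexity of the depth regions, we may take $\Gamma=\diag(\gamma_1,\dots,\gamma_p)$.

If $\gamma_p\ge R^2$, both atoms are strictly inside the slab in direction $\theta e_2+\sqrt{1-\theta^2}\,e_p$ for $0<\theta<1$. Letting $\theta\to0$ gives $\alpha\le1-G(0,R)$, which is false for large $R$. So $\gamma_p=(1-\tau)R^2$ with $0<\tau<1$. For $c\in[0,1]$ put
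\[
\sigma(c)^2=\frac{\gamma_1c^2+\gamma_2(1-c^2)}{\tau},\qquad z=\frac{\sigma(c)}R,\qquad
w=ce_1+\sqrt{1-c^2}\,e_2+ze_p .
\]
Then $w^t\Gamma w=\sigma(c)^2=(w^ty)^2$. A slight increase of the last coordinate of $w$ puts both atoms strictly outside the slab, and a slight decrease puts both strictly inside. By continuity, the inner and outer $P_0$-masses in direction $w$ are both at least $\alpha$. That is,
\begin{equation}\label{switch}
\alpha\le G\Big(\frac{tc}{\sqrt{1+z^2}},\frac{\sigma(c)}{\sqrt{1+z^2}}\Big)\le1-\alpha .
\end{equation}
The right inequality gives $Rz/\sqrt{1+z^2}\le s_{1-\alpha}(t)$. Hence, uniformly in $c$, $z\to0$ and $\sigma(c)$ stays bounded as $R\to\infty$. Since $G$ is Lipschitz, \eqref{switch} shows that the profile of $(t,\gamma_1/\tau,\gamma_2/\tau)$ lies in $[\alpha-o(1),1-\alpha+o(1)]$. This gives $d(t)\ge\alpha$, a contradiction.

(iii) Put $\Gamma_\theta=\theta\Gamma+(1-\theta)yy^t$. For every $u$,
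\[
u^t\Gamma_\theta u-(u^ty)^2=\theta\{u^t\Gamma u-(u^ty)^2\}.
\]
If this quantity is negative, the atoms are strictly outside both slabs, and the slab of $\Gamma_\theta$ contains that of $\Gamma$. So the inner mass has not decreased, and the outer mass is at least $\eta$. If it is positive, the atoms are strictly inside both slabs, and the slab of $\Gamma_\theta$ is contained in that of $\Gamma$. So the outer mass has not decreased, and the inner mass is at least $\eta$. If it is zero, the slabs coincide. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:break}.}
If $\eta<\eta_1$, then $\eta<d(b)$ by the monotonicity of $d$, and the bias is finite by Theorem \ref{thm:two}. Thus $\eps^*(M_2)\ge\eps_1$. Letting $\eps\uparrow1/3$ in Lemma \ref{lem:three} gives $\eps^*(M_2)\le1/3$.

Now let $p\ge3$ and $\eta_2<\eta<1/2$. Choose $\eta'\in(\eta_2,\eta)$ and put $t=F^{-1}(1/2+\eta'/2)$. Then $F(t)-1/2<\eta/2$ and $d(t)\le\eta'<\eta$, so Lemma \ref{lem:two} applies. Take $R$ large. If there is no deepest matrix about $m$, the bias is infinite by definition. If $\Gamma$ is deepest, parts (ii) and (iii) show that $\theta\Gamma+(1-\theta)yy^t$ is deepest for all $\theta\in(0,1]$. Its smallest eigenvalue tends to $0$ with $\theta$, so the bias is again infinite. Hence $\eps^*(M_2)\le\eps_2$.

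At the Cauchy model $\eta_1=1/2$. At the other models $d(F^{-1}(1/2+\eta/2))\to d(q)<1/2$ as $\eta\uparrow1/2$, by Lemma \ref{lem:d}. Therefore $\eta_2<1/2$ and $\eps_2<1/3$. \hfill$\square$

\subsection{Proofs in Section 6}

\noindent\textbf{Proof of Corollary \ref{cor:n}.}
Take $\mu_0=0$ and $\Sigma_0=I$, and let $P=(1-\eps)(P_0+\nu)$ be the law of the observations. Every set used in $D_J$ is a union or an intersection of at most two halfspaces, so these sets form a class of VC dimension $O(p)$. By the Vapnik--Chervonenkis and bounded difference inequalities \citep[Chapters 2--4]{DL2001}, with probability at least $1-\delta$,
\[
|P_n(A)-P(A)|\le\Delta:=C_0\sqrt{(p+\log(1/\delta))/n}
\]
for all sets $A$ of the class, where $C_0$ is absolute. On this event, every $(\hat\mu,\hat\Gamma)\in M_J(P_n)$ satisfies
\[
D_J(\hat\mu,\hat\Gamma,P)\ge D_J(0,q^2I,P)-2\Delta\ge(1-\eps)/2-2\Delta .
\]
As $\eps<1/3$, this gives $D_J(\hat\mu,\hat\Gamma,P_0+\nu)\ge1/2-3\Delta$. Apply Lemma \ref{lem:upper} with $\alpha=1/2-3\Delta$, and take $C=3C_0$. \hfill$\square$

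\end{document}
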